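\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Id}{Id}

\begin{document}

\title{Compositions and convex combinations of over-relaxed projections:\\
correct fixed points imply convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study operators $V$ assembled by compositions and convex combinations from
relaxed metric projections with arbitrary parameters $\lambda_i>0$, in a real
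Hilbert space of dimension at least two. Each projection has its own closed
convex set. We prove that sufficiently under-relaxed iterations of $V$
converge weakly for all families of sets with a common point if and only if an
explicit quadratic form is nonnegative on a hyperplane. In particular, if
$\Fix V$ is the intersection of the sets for every such family, then iterating
$\Id+\sigma(V-\Id)$ with $0<\sigma<2/\max\{2,\lambda_1,\dots,\lambda_m\}$
gives weak convergence to a common point. This includes parameters for which
$V$ need not be a demicontraction and the iterates need not be Fej\'er
monotone. The proof rests on a class of operators for which the rules for
combining strict pseudocontractions can be continued past the constant $1$.
For a composition of $m\ge3$ relaxed projections with some $\lambda_i>2$ we
determine the exact set of all $(\lambda_1,\dots,\lambda_m,\sigma)$ which
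guarantee weak convergence to a common point.
\end{abstract}

\section{Introduction}

Many methods for finding a common point of closed convex subsets
$C_1,\dots,C_m$ of a Hilbert space $\HH$ are built from the relaxed
projections $(P_{C_i})_{\lambda_i}=\Id+\lambda_i(P_{C_i}-\Id)$ by two
operations, composition and convex combination. Cyclic and simultaneous
projections \cite{BB96,Ceg12}, block-iterative methods \cite{AC89}, string
averaging and its modular version \cite{CEH01,RZ16}, and the Douglas--Rachford
method and its cyclic version \cite{BC17,BT14} all arise in this way. The
resulting operator $V$ is used in the iteration
\begin{equation}
x^{k+1}=x^k+\sigma_k(V(x^k)-x^k).  \label{e-iter}
\end{equation}
When all $\lambda_i\le2$, the operator $V$ is nonexpansive, and the
Krasnosel'ski\u{\i}--Mann theorem applies.

Larger parameters lead to strict pseudocontractions. Recall that $T$ is an
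$\alpha$-\textit{strict pseudocontraction}, $\alpha<1$, if
\begin{equation}
\|T(x)-T(z)\|^2\le\|x-z\|^2+\alpha\|(T(x)-x)-(T(z)-z)\|^2  \label{e-SPC}
\end{equation}
for all $x,z$. It is an $\alpha$-\textit{demicontraction} if
$\Fix T\ne\emptyset$ and (\ref{e-SPC}) holds for $z\in\Fix T$. A
$\lambda$-relaxed projection has $\alpha=1-2/\lambda$. The composition rule of
Ogura and Yamada \cite{OY02} was extended to strict pseudocontractions in
\cite{BDP22,GM21} and to demicontractions by Cegielski \cite{Ceg23}. As long
as the rules for the two operations assign to $V$ a constant $\alpha<1$, small
relaxations of $V$ are averaged and the classical theory still applies.

Cegielski showed that two different thresholds are involved
\cite[Thms 3.6 and 3.8]{Ceg23}. A composition with parameters $\lambda,\mu$ is
a strict pseudocontraction if $\lambda\mu<4$, and need not even be a
demicontraction if $\lambda\mu>4$. However, its fixed points remain the common
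points of the two sets, provided there are any, in the larger region
$\lambda\mu<\lambda+\mu$. A similar gap appears for longer compositions and
for nested constructions. Inside the gap $V$ describes the solution set
correctly, but a step of (\ref{e-iter}) can move away from a solution, however
small $\sigma_k$ is. This suggests the following questions.

\begin{enumerate}
\item For which parameters and weights in the construction of $V$ does
(\ref{e-iter}), with small $\sigma_k$, converge for all sets having a common
point?

\item Is it enough to know that $V$ always has the correct fixed points?

\item Which property, preserved by compositions and convex combinations, can
replace (\ref{e-SPC}) once $\alpha\ge1$?
\end{enumerate}

Theorem \ref{t-equiv} answers question 1 by a condition which can be checked
with one scalar inequality for each operation in $V$. The answer to question 2
is yes (Corollary \ref{c-main}). In both results $\dim\HH\ge2$, the sets in
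different factors vary independently, and convergence is weak. Question 3 is
answered in Section \ref{s-3}, which contains the main part of the proof.
Sufficiency holds more generally for operators built from averaged operators
and from gradient steps for smooth convex functions, and it needs only
$\Fix V\ne\emptyset$ (Theorem \ref{t-conv}).

For a composition of $m\ge3$ relaxed projections with some $\lambda_i>2$, the
range of constant $\sigma_k=\sigma$ is also exact (Corollary \ref{c-prod}).
For instance, let $V=P_{C_3}(P_{C_2})_\lambda P_{C_1}$ with $\lambda>2$. The
theory of strict pseudocontractions covers $\lambda<3$ and
$\sigma<(6-2\lambda)/(4-\lambda)$. The exact range is $\lambda\le4$ and
$\sigma<2/\lambda$.

The closest earlier result is due to Nilsson, {\AA}kerman and Giselsson
\cite[Th. 3.3]{NAG25}. They consider a composition of two relaxed resolvents
with $\lambda\mu=\lambda+\mu$, the first resolvent being a proximity operator,
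and prove that convergence is guaranteed exactly for
$0<\sigma<2/\max\{\lambda,\mu\}$. Variable relaxation parameters for two
operators are treated in \cite{San26}; see also \cite{BRT26}. We claim no
novelty for convergence in the case of two factors, or of a composition whose
over-relaxed factor stands at one end, which reduces to two factors by
grouping. Such a reduction is not available in general when this factor stands
in the middle, when there are several of them, or when the operations are
nested. As in \cite{NAG25}, our Lyapunov function involves values of a convex
potential. This idea goes back to the theory of absolute stability, see, e.g.,
\cite{ZF68}.

\section{Preliminaries}

Throughout, $\HH\ne\{0\}$ is a real Hilbert space. The $\lambda$-relaxation of
$T:\HH\to\HH$ is $T_\lambda:=\Id+\lambda(T-\Id)$. We use the convention
$\pm\infty\cdot0=0$. For $\alpha\in(-\infty,+\infty]$ and $u,v\in\HH$ put
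\[
N_\alpha(u,v):=\|u\|^2-\|v\|^2+\alpha\|v-u\|^2
=-2\langle u,v-u\rangle-(1-\alpha)\|v-u\|^2 .
\]
Thus $N_\infty(u,v)$ is $0$ for $u=v$ and $+\infty$ otherwise.

\begin{definition}\rm
An operator $T:\HH\to\HH$ is called:
\begin{enumerate}
\item[(a)] an $\alpha$-\textit{pseudocontraction} ($\alpha$-PC), where
$\alpha\in(-\infty,+\infty]$, if $N_\alpha(x-z,T(x)-T(z))\ge0$ for all $x,z$;
\item[(b)] \textit{nonexpansive} (NE), if it is a $0$-PC;
\item[(c)] $\lambda$-\textit{relaxed firmly nonexpansive} ($\lambda$-RFNE),
where $\lambda>0$, if it is a $(1-2/\lambda)$-PC, that is, if $a:=T-\Id$
satisfies
\begin{equation}
\langle x-z,a(x)-a(z)\rangle+\tfrac1\lambda\|a(x)-a(z)\|^2\le0,
\qquad x,z\in\HH;  \label{e-RFNE}
\end{equation}
\item[(d)] a $\lambda$-\textit{gradient step}, if $T=\Id-\nabla\varphi$, where
$\varphi:\HH\to\R$ is convex and has a $\lambda$-Lipschitz gradient.
\end{enumerate}
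\end{definition}

Item (c) agrees with the usual definition \cite[Props 2.2 and 2.3]{Ceg23}, and
it implies that $T-\Id$ is $\lambda$-Lipschitz. For a function $\varphi$ as in
(d) we write
$D_\varphi(x,z):=\varphi(x)-\varphi(z)-\langle\nabla\varphi(z),x-z\rangle$. By
the Baillon--Haddad theorem and the descent lemma
\cite[Th. 18.15 and Cor. 18.17]{BC17}, a $\lambda$-gradient step is
$\lambda$-RFNE, and
\begin{equation}
0\le D_\varphi(x,z)\le\tfrac\lambda2\|x-z\|^2 .  \label{e-descent}
\end{equation}
A relaxed projection $(P_C)_\lambda$ is a $\lambda$-gradient step with
$\varphi=\frac\lambda2d(\cdot,C)^2$. A $\lambda$-relaxed proximity operator is
also a $\lambda$-gradient step. So is the relaxed Landweber operator
$\Id+\lambda\|A\|^{-2}A^*(P_Q-\Id)A$, where $A\ne0$ is bounded and linear and
$Q$ is nonempty, closed and convex.

\begin{definition}\rm\label{d-scheme}
Let $T_1,\dots,T_m$ be symbols with parameters $\lambda_1,\dots,\lambda_m>0$.
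A \textit{scheme} is an expression which contains each symbol exactly once and
is formed by the operations
\[
T_\theta,\qquad\theta T+(1-\theta)U,\qquad UT,
\]
where $\theta\in(0,1)$ may differ from one operation to another. A
\textit{realization} $V$ of the scheme is obtained by substituting for $T_i$ a
$\lambda_i$-RFNE operator if $\lambda_i\le2$, and a $\lambda_i$-gradient step
$\Id-\nabla\varphi_i$ if $\lambda_i>2$. It is a \textit{consistent projection
realization} if $T_i=(P_{C_i})_{\lambda_i}$, where the $C_i$ are closed convex
sets with a common point. We put
\[
\sigma^*:=2/\max\{2,\lambda_1,\dots,\lambda_m\}.
\]
\end{definition}

The same operator may be substituted for several symbols. We number the
symbols in an order in which they can be evaluated. Let $y_i=y_i(x)$ be the
point to which $T_i$ is applied during the evaluation of $V(x)$, and let
$a_i=a_i(x):=T_i(y_i)-y_i$. Then
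\begin{equation}
y_i=x+\sum_{j<i}L_{ij}a_j,\qquad V(x)=x+\sum_iw_ia_i,  \label{e-tab}
\end{equation}
where the numbers $L_{ij}\ge0$ and $w_i>0$ depend only on the scheme. We call
$\mathbf{x}:=(x,a_1(x),\dots,a_m(x))$ the \textit{trace} of $x$. It is a
Lipschitz function of $x$, with a constant depending only on the scheme. For
$\xi\in\R^m$ define
\[
\ell(\xi):=\sum_iw_i\xi_i,\qquad
q(\xi):=\sum_iw_i\xi_i\Big(\frac{\xi_i}{\lambda_i}+\sum_{j<i}L_{ij}\xi_j\Big).
\]
The same formulas, with inner products in place of products, define
$\ell:\HH^m\to\HH$ and $q:\HH^m\to\R$. Inequalities between quadratic forms
pass from numbers to vectors by taking coordinates in an orthonormal basis. We
use this without further comment.

\begin{definition}\rm
A scheme is \textit{admissible} if $q\ge0$ on $\ker\ell$, and \textit{strictly
admissible} if $q>0$ on $\ker\ell\setminus\{0\}$. Its \textit{index} is
\[
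\delta:=1-2\inf\{q(\xi):\ell(\xi)=1\}\in(-\infty,+\infty].
\]
\end{definition}

Apply (\ref{e-RFNE}) to $T_i$ at the points $y_i(x),y_i(z)$ and sum with the
weights $w_i$. For $a=(a_1,\dots,a_m)$ this gives
\begin{equation}
\langle x-z,\ell(a(x)-a(z))\rangle+q(a(x)-a(z))\le0 .  \label{e-basic}
\end{equation}
For an admissible scheme we have $2q\ge(1-\delta)\ell^2$. Hence \textit{every
realization of an admissible scheme of index $\delta$ is a $\delta$-PC}.

Admissibility can be tested one operation at a time. The elementary proof of
the next proposition is given in the Appendix.

\begin{proposition}\label{p-test}
The symbol $T_i$ is a strictly admissible scheme of index $1-2/\lambda_i$. Let
$T,U,V$ be schemes with indices $\alpha,\beta,\delta$, and let
$\theta\in(0,1)$.
\begin{enumerate}
\item[$\mathrm{(i)}$] $V=T_\theta$ is admissible if and only if $T$ is
admissible. Moreover, $1-\delta=(1-\alpha)/\theta$.
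\item[$\mathrm{(ii)}$] $V=\theta T+(1-\theta)U$ is admissible if and only if
$T,U$ are admissible, $\alpha,\beta$ are finite and
$D:=(1-\theta)(1-\alpha)+\theta(1-\beta)\ge0$. Then $\delta$ is the least
constant such that
\begin{equation}
\theta(1-\alpha)s^2+(1-\theta)(1-\beta)t^2\ge(1-\delta)(\theta s+(1-\theta)t)^2,
\quad s,t\in\R.  \label{e-cc}
\end{equation}
If $D>0$ then $\delta=1-(1-\alpha)(1-\beta)/D$.
\item[$\mathrm{(iii)}$] $V=UT$ is admissible if and only if $T,U$ are
admissible and $\alpha+\beta\le0$. Then $\delta$ is the least constant such
that
\begin{equation}
\alpha s^2+\beta t^2\le\delta(s+t)^2,\quad s,t\in\R.  \label{e-co}
\end{equation}
If $\alpha+\beta<0$ then $\delta=\alpha\beta/(\alpha+\beta)$.
\end{enumerate}
In $\mathrm{(ii)}$ and $\mathrm{(iii)}$, $\alpha,\beta\le0$ implies
$\delta\le0$. If $D>0$ at every convex combination and $\alpha+\beta<0$ at
every composition in a scheme, then the scheme is strictly admissible.
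\end{proposition}

These are the formulas of \cite{BDP22,Ceg23}, now without the restriction that
the constants stay below $1$.

\begin{example}\rm\label{ex-prod}
Let $V=T_m\cdots T_1$, where $m\ge2$ and $\lambda_j>2$ for some $j$. Put
$\alpha_i:=1-2/\lambda_i$. Then $\ell(\xi)=\sum_i\xi_i$ and
$2q(\xi)=\ell(\xi)^2-\sum_i\alpha_i\xi_i^2$. Admissibility forces
$\alpha_i+\alpha_j\le0$, so $\alpha_i<0$, for all $i\ne j$. In this case, for
$\xi\in\ker\ell$, the Cauchy--Schwarz inequality gives
\[
\xi_j^2\le\Big(\sum_{i\ne j}|\alpha_i|^{-1}\Big)\sum_{i\ne j}|\alpha_i|\xi_i^2,
\]
with equality exactly when the numbers $\alpha_i\xi_i$, $i\ne j$, coincide.
Therefore $V$ is admissible if and only if
\begin{equation}
\lambda_i<2\text{ for all }i\ne j\qquad\text{and}\qquad
\sum_{i\ne j}\frac{\lambda_i}{2-\lambda_i}\le\frac{\lambda_j}{\lambda_j-2}.
\label{e-prod}
\end{equation}
If the last inequality is strict, then $V$ is strictly admissible and has
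index $(\sum_i\alpha_i^{-1})^{-1}$. This index is below $1$ only when the
right-hand side exceeds the left-hand side by more than $1$. In the case of
equality, the zeros of $q$ in $\ker\ell$ are the multiples of
$(\alpha_1^{-1},\dots,\alpha_m^{-1})$.
\end{example}

\begin{example}\rm\label{ex-string}
Consider the string-averaging scheme
\[
V=P_{C_5}\Big(\tfrac12P_{C_2}(P_{C_1})_{7/2}+\tfrac12(P_{C_4})_{7/2}P_{C_3}\Big).
\]
The two over-relaxed factors have index $3/7$. Both strings and their mean
have index $3/4$. Hence $V$ is strictly admissible and has index $3$.
\end{example}

\section{Properties of look-ahead pseudocontractions\label{s-3}}

For $\alpha>1$, being an $\alpha$-PC does not ensure convergence of
(\ref{e-iter}), see Example \ref{ex-rot}. We strengthen the property by
comparing $T(x)$ with an arbitrary point $x+d$ instead of $x$. The error in
this comparison is paid for by the change of an auxiliary function when $x$
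moves towards $x+d$.

In this section $\bar\sigma\in(0,1)$ is fixed. For an operator $T$, a function
$\Phi:\HH\times\HH\to\R$, points $x,z,d\in\HH$ and
$\sigma\in(0,\bar\sigma]$ we write
\begin{gather*}
u:=x-z,\qquad v:=T(x)-T(z),\qquad g:=v-u,\\
\Delta T:=\frac{T(x+\sigma d)-T(x)}{\sigma},\qquad
\Delta\Phi:=\frac{\Phi(x+\sigma d,z)-\Phi(x,z)}{\sigma}.
\end{gather*}

\begin{definition}\rm
Let $\alpha\in[0,+\infty]$. A Lipschitz continuous $\alpha$-PC $T$ is an
$\alpha$-\textit{look-ahead pseudocontraction} ($\alpha$-LPC) if there are
$c>0$ and a \textit{storage function} $\Phi$ such that
\begin{equation}
\Phi(x,z)\ge c\|v\|^2\qquad\text{and}\qquad
\Delta\Phi+c\|\Delta T\|^2\le N_\alpha(u+d,v)  \label{e-LPC}
\end{equation}
for all $x,z,d\in\HH$ and all $\sigma\in(0,\bar\sigma]$.
\end{definition}

Since $T$ is Lipschitz, it suffices to verify (\ref{e-LPC}) with $c\|u\|^2$
and $c\|d\|^2$ in place of $c\|v\|^2$ and $c\|\Delta T\|^2$. For finite
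$\alpha$ we have
\begin{equation}
N_\alpha(u+d,v)=N_\alpha(u,v)+2\langle u-\alpha g,d\rangle+(1+\alpha)\|d\|^2 .
\label{e-exp}
\end{equation}

\begin{lemma}\label{l-base}
$\mathrm{(i)}$ An NE operator is a $0$-LPC with $\Phi(x,z)=\|u\|^2$.

$\mathrm{(ii)}$ Let $\lambda>2$, $\bar\sigma<2/\lambda$ and
$\alpha=1-2/\lambda$. A $\lambda$-gradient step $\Id-\nabla\varphi$ is an
$\alpha$-LPC with $\Phi(x,z)=\|u\|^2+2\alpha D_\varphi(x,z)$.
\end{lemma}

\begin{proof}
In both cases $\Phi(x,z)\ge\|u\|^2$. In (i),
$\Delta\Phi=2\langle u,d\rangle+\sigma\|d\|^2$, so (\ref{e-exp}) gives
$N_0(u+d,v)-\Delta\Phi\ge(1-\bar\sigma)\|d\|^2$. In (ii),
$g=\nabla\varphi(z)-\nabla\varphi(x)$, and (\ref{e-descent}) yields
\[
\Delta\Phi\le2\langle u-\alpha g,d\rangle+\sigma(1+\alpha\lambda)\|d\|^2 .
\]
Here $1+\alpha\lambda=\lambda-1$ and $1+\alpha=2(\lambda-1)/\lambda$. Since
$N_\alpha(u,v)\ge0$, we obtain from (\ref{e-exp}) that
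$N_\alpha(u+d,v)-\Delta\Phi\ge(\lambda-1)(2/\lambda-\bar\sigma)\|d\|^2$.
\end{proof}

The next lemma shows that every LPC has a Lyapunov function, whatever its
constant $\alpha$ is.

\begin{lemma}\label{l-E}
Let $T$ be an $\alpha$-LPC, $\alpha\in[0,+\infty]$, and put
$E(x,z):=\Phi(x,z)+c\|g\|^2$. Then for all $x,z\in\HH$ and
$\sigma\in(0,\bar\sigma]$
\[
E(x,z)\ge\tfrac c2\|u\|^2\qquad\text{and}\qquad
E(x+\sigma g,z)\le E(x,z)-c\sigma\|g\|^2 .
\]
\end{lemma}

\begin{proof}
The first inequality follows from $u=v-g$. For $d=g$ the right-hand side of
the second inequality in (\ref{e-LPC}) is $N_\alpha(v,v)=0$, so
$\Delta\Phi\le-c\|\Delta T\|^2$. When $x$ is replaced by $x+\sigma g$, the
vector $g$ becomes $(1-\sigma)g+\sigma\Delta T$. The squared norm of this
vector is at most $(1-\sigma)\|g\|^2+\sigma\|\Delta T\|^2$. These two
estimates give the second inequality.
\end{proof}

\subsection{Convex combinations of look-ahead pseudocontractions}

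We begin with convex combinations with the identity.

\begin{lemma}\label{l-rel}
Let $T$ be an $\alpha$-LPC and $\theta\in(0,1)$. If
$\delta:=1-(1-\alpha)/\theta>0$, then $T_\theta$ is a $\delta$-LPC.
\end{lemma}

\begin{proof}
Note that $T_\theta(x)-T_\theta(z)=u+\theta g$. If $\alpha=+\infty$, then
$\delta=+\infty$, and only $d=\theta g$ has to be considered. Lemma \ref{l-E}
with $\sigma\theta$ in place of $\sigma$ gives
$\Delta E\le-(c/\theta)\|d\|^2$. Thus $E$ is a storage function for
$T_\theta$.

Let $\alpha$ be finite. We have $N_\delta(u,u+\theta g)=\theta N_\alpha(u,v)$,
so $T_\theta$ is a $\delta$-PC. The assumption $\delta>0$ means
$\alpha>1-\theta$. Put
\[
s:=\delta/\alpha,\qquad r:=\theta s=1-(1-\theta)/\alpha\in(0,1),\qquad
t:=\max\{1,s\}.
\]
Apply (\ref{e-LPC}) with $(\sigma/t,td)$ in place of $(\sigma,d)$, expand by
(\ref{e-exp}), and multiply by $r/t$. Since $r/t\le\theta$ and
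$N_\alpha(u,v)\ge0$, this gives
\begin{equation}
r\Delta\Phi\le\theta N_\alpha(u,v)+2r\langle u-\alpha g,d\rangle
+rt(1+\alpha)\|d\|^2 .  \label{e-rel}
\end{equation}
We claim that $rt(1+\alpha)\le r+\delta$. For $t=1$ this follows from
$r\alpha=\theta\delta$. For $t=s$ we use $(1-r)\delta=s-r$ and obtain
$r+\delta-rs(1+\alpha)=s(1-r)\ge0$.

Define $\Psi(x,z):=(1-r)\|u\|^2+r\Phi(x,z)$. Then
$\Psi(x,z)\ge(1-r)\|u\|^2$. By (\ref{e-rel}), the claim and (\ref{e-exp}),
\begin{align*}
\Delta\Psi&\le\theta N_\alpha(u,v)+2\langle u-\delta\theta g,d\rangle
+\big((1-r)\sigma+r+\delta\big)\|d\|^2\\
&=N_\delta(u+d,u+\theta g)-(1-r)(1-\sigma)\|d\|^2 .
\end{align*}
Hence $\Psi$ is a storage function for $T_\theta$.
\end{proof}

\begin{theorem}\label{t-cc}
Let $\theta\in(0,1)$, $\alpha\in[0,+\infty)$, $\beta\in\R$ and
$\delta\in(0,+\infty]$ satisfy $\mathrm{(\ref{e-cc})}$. Let $T$ be an
$\alpha$-LPC. Let $U$ be a $\beta$-LPC if $\beta\ge0$, and a $\beta$-PC if
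$\beta<0$. Then $V:=\theta T+(1-\theta)U$ is a $\delta$-LPC.
\end{theorem}

\begin{proof}
(a) Let $\beta\ge0$ and put $v':=U(x)-U(z)$. By (\ref{e-cc}) and the second
formula for $N_\alpha$, for every $h\in\HH$
\[
\theta N_\alpha(h,v)+(1-\theta)N_\beta(h,v')\le N_\delta(h,\theta v+(1-\theta)v').
\]
For $h=u$ this shows that $V$ is a $\delta$-PC. For $h=u+d$, together with the
convexity of $\|\cdot\|^2$, it shows that $\theta\Phi_T+(1-\theta)\Phi_U$ is a
storage function for $V$. Here $\Phi_T,\Phi_U$ are the storage functions of
$T,U$, and $c$ is the smaller of their constants.

(b) Let $\beta<0$. Put $\rho:=1/(1-\beta)\in(0,1)$ and $R:=U_{1/\rho}$. Then
$R$ is NE, so it is a $0$-LPC. We have $V=W_\tau$, where
\[
\tau:=\theta+(1-\theta)\rho\in(0,1),\qquad\theta':=\theta/\tau,\qquad
W:=\theta'T+(1-\theta')R .
\]
Replace $t$ by $\rho t$ in (\ref{e-cc}) and divide by $\tau$. The result is
(\ref{e-cc}) for $(\theta',\alpha,0,\delta')$, where
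$\delta':=1-\tau(1-\delta)>0$. By (a), $W$ is a $\delta'$-LPC. By Lemma
\ref{l-rel}, $V$ is a $\delta$-LPC.
\end{proof}

\subsection{Composition with averaged operators}

\begin{theorem}\label{t-co}
Let $\alpha,\beta\in\R$ and $\delta\in[0,+\infty]$ satisfy
$\mathrm{(\ref{e-co})}$. Let $T$ be an $\alpha$-PC and $U$ a $\beta$-PC. Then
$V:=UT$ is a $\delta$-LPC in each of the following cases:
\begin{enumerate}
\item[$\mathrm{(i)}$] $\beta\le0\le\alpha$ and $T$ is an $\alpha$-LPC;
\item[$\mathrm{(ii)}$] $\alpha\le0\le\beta$ and $U$ is a $\beta$-LPC.
\end{enumerate}
\end{theorem}

\begin{proof}
In both cases $V$ is Lipschitz. By (\ref{e-co}), for all $h,h',h''\in\HH$
\begin{equation}
N_\alpha(h,h')+N_\beta(h',h'')\le N_\delta(h,h'').  \label{e-chain}
\end{equation}
Put $v':=V(x)-V(z)$. Then $N_\alpha(u,v)\ge0$ and $N_\beta(v,v')\ge0$, so $V$
is a $\delta$-PC.

(i) By (\ref{e-chain}), $N_\alpha(u+d,v)\le N_\delta(u+d,v')$. Since $U$ is
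NE, we have $\|v'\|\le\|v\|$ and $\|\Delta V\|\le\|\Delta T\|$. Hence a
storage function for $T$ is also one for $V$.

(ii) Let $\Phi_U$ and $c$ belong to $U$. Define
\[
\Phi_1(x,z):=N_\alpha(u,v),\qquad\Phi_2(x,z):=\Phi_U(T(x),T(z)),
\]
and put $e:=\Delta T$. Clearly $\Phi_1+\Phi_2\ge c\|v'\|^2$. As $N_\alpha$ is
a quadratic form on $\HH\times\HH$,
\[
\Delta\Phi_1=\frac{N_\alpha(u+\sigma d,v+\sigma e)-N_\alpha(u,v)}{\sigma}
=N_\alpha(u+d,v+e)-N_\alpha(u,v)-(1-\sigma)N_\alpha(d,e).
\]
The $\alpha$-PC inequality for the points $x+\sigma d$ and $x$ gives
$N_\alpha(d,e)\ge0$. Therefore
\[
\Delta\Phi_1\le N_\alpha(u+d,v+e).
\]
Since $T(x+\sigma d)=T(x)+\sigma e$, inequality (\ref{e-LPC}) for $U$, at the
points $T(x),T(z)$ and with the direction $e$, reads
\[
\Delta\Phi_2+c\|\Delta V\|^2\le N_\beta(v+e,v').
\]
We add the last two inequalities and apply (\ref{e-chain}). This shows that
$\Phi_1+\Phi_2$ is a storage function for $V$.
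\end{proof}

\subsection{Operators generated by admissible schemes}

\begin{theorem}\label{t-scheme}
Let $V$ be a realization of an admissible scheme of index $\delta$, and let
$\bar\sigma<\sigma^*$. Then $V$ is a $\max\{\delta,0\}$-LPC. Moreover, there
are constants $c,M>0$, depending only on the scheme and on $\bar\sigma$, and a
function $E:\HH\times\HH\to\R$ such that:
\begin{enumerate}
\item[$\mathrm{(i)}$] $c\|x-z\|^2\le E(x,z)\le M\|x-z\|^2$ for all $x,z$;
\item[$\mathrm{(ii)}$] $E(V_\sigma(x),z)\le E(x,z)-c\sigma\|V(x)-x\|^2$ for
all $x\in\HH$, $z\in\Fix V$ and $\sigma\in(0,\bar\sigma]$;
\item[$\mathrm{(iii)}$] for fixed $z,z'$, the number $E(x,z')-E(x,z)-E(z,z')$
is a bounded linear function of the difference of traces
$\mathbf{x}-\mathbf{z}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use induction on the number of operations. If $\delta\le0$, then $V$ is NE
and Lemma \ref{l-base}(i) applies. Let $\delta>0$. If $V=T_i$, then
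$\lambda_i>2$ and Lemma \ref{l-base}(ii) applies. Otherwise, by Proposition
\ref{p-test}, the operands of the last operation are admissible, and at least
one of them has a positive index. If the operation is a composition, the other
index is negative. The induction hypothesis together with Lemma \ref{l-rel},
Theorem \ref{t-cc} or Theorem \ref{t-co} shows that $V$ is a $\delta$-LPC.

Let $E$ be given by Lemma \ref{l-E}. This yields (ii) and the lower bound in
(i). The formulas in the preceding proofs show that $E(x,z)$ is a finite
linear combination of terms
\[
\|\Lambda(\mathbf{x}-\mathbf{z})\|^2\qquad\text{and}\qquad
D_{\varphi_i}(y_i(x),y_i(z)),
\]
where $\Lambda:\HH^{m+1}\to\HH$ forms a linear combination of the components.
All coefficients and constants which occurred depend only on the scheme and on
$\bar\sigma$. The upper bound in (i) follows from (\ref{e-descent}) and the
Lipschitz continuity of the trace. For the two types of terms, the expression
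in (iii) equals, respectively,
\[
2\langle\Lambda(\mathbf{z}-\mathbf{z}'),\Lambda(\mathbf{x}-\mathbf{z})\rangle
\quad\text{and}\quad
\langle\nabla\varphi_i(y_i(z))-\nabla\varphi_i(y_i(z')),y_i(x)-y_i(z)\rangle .
\]
In view of (\ref{e-tab}), this proves (iii).
\end{proof}

We also need a demiclosedness principle which identifies the weak limit of the
whole trace. It is related to the principles for several operators in
\cite{Bau13} and to \cite[Th. 3.8(vi)]{Ceg23}.

\begin{lemma}\label{l-demi}
Let $V$ be a realization of an admissible scheme. If $x^k\rightharpoonup z$
and $V(x^k)-x^k\to0$, then $z\in\Fix V$ and
$\mathbf{x}^k\rightharpoonup\mathbf{z}$.
\end{lemma}

\begin{proof}
The sequence $a^k:=a(x^k)$ is bounded, and $\ell(a^k)\to0$. Pass to any
subsequence with $a^k\rightharpoonup\bar a$. Then $\ell(\bar a)=0$, so it
suffices to prove that $\bar a=a(z)$. We have
$y_i(x^k)\rightharpoonup\bar y_i:=z+\sum_{j<i}L_{ij}\bar a_j$. Put
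$b_i:=T_i(\bar y_i)-\bar y_i$. By (\ref{e-RFNE}),
\begin{equation}
\sum_iw_i\Big(\langle y_i(x^k)-\bar y_i,a_i^k-b_i\rangle
+\frac1{\lambda_i}\|a_i^k-b_i\|^2\Big)\le0 .  \label{e-demi}
\end{equation}
The left-hand side is the sum of $\langle x^k,\ell(a^k)\rangle+q(a^k)$ and a
continuous affine function of $(x^k,a^k)$. Here
$\langle x^k,\ell(a^k)\rangle\to0=\langle z,\ell(\bar a)\rangle$. On
$\ker\ell\subseteq\HH^m$ the form $q$ is nonnegative, hence convex and weakly
lower semicontinuous. The distance from $a^k$ to $\ker\ell$ tends to zero, so
$\liminf_kq(a^k)\ge q(\bar a)$. Therefore (\ref{e-demi}) remains true with
$\bar y_i,\bar a_i$ in place of $y_i(x^k),a_i^k$. This means that
$\sum_iw_i\lambda_i^{-1}\|\bar a_i-b_i\|^2\le0$. Thus
$\bar a_i=T_i(\bar y_i)-\bar y_i$ for all $i$, and induction on $i$ gives
$\bar a=a(z)$.
\end{proof}

\section{Convergence properties of algorithms generated by schemes\label{s-4}}

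We consider iteration (\ref{e-iter}) with an arbitrary $x^0\in\HH$ and with
\begin{equation}
0<\sigma_k\le\bar\sigma<\sigma^*,\qquad\sum_k\sigma_k=+\infty .  \label{e-sigma}
\end{equation}
The parameters $\sigma_k$ may depend on the iterates, so relaxation functions
in the sense of \cite{Ceg23} are allowed within these bounds. Below, $c$ and
$M$, with or without subscripts, denote positive constants which depend only
on the scheme and on $\bar\sigma$.

\begin{theorem}\label{t-conv}
Let $V$ be a realization of an admissible scheme with $\Fix V\ne\emptyset$,
and let $\mathrm{(\ref{e-sigma})}$ hold. Then the sequence generated by
$\mathrm{(\ref{e-iter})}$ converges weakly to some $x^*\in\Fix V$, and
$V(x^k)-x^k\to0$. Moreover, for all $z\in\Fix V$ and $n\ge k$,
\begin{equation}
\|x^n-z\|^2+\sum_{l=k}^{n-1}\sigma_l\|V(x^l)-x^l\|^2\le M\|x^k-z\|^2 .
\label{e-stab}
\end{equation}
\end{theorem}

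\begin{proof}
Theorem \ref{t-scheme}(i)--(ii) gives (\ref{e-stab}) and shows that $E(x^k,z)$
converges for every $z\in\Fix V$. Put $r_k:=\|V(x^k)-x^k\|$, and let $L$ be a
Lipschitz constant of $V-\Id$. Then $r_{k+1}\le(1+L\sigma_k)r_k$, so
\[
r_{k+1}^2\le r_k^2+(2L+L^2)\sigma_kr_k^2 .
\]
Since $\sum_k\sigma_kr_k^2<+\infty$, the sequence $r_k$ converges. Its limit
is zero because $\sum_k\sigma_k=+\infty$.

Let $z,z'$ be weak cluster points of the bounded sequence $x^k$. By Lemma
\ref{l-demi}, both are fixed points, and the traces converge weakly along the
corresponding subsequences. We conclude as in Opial's argument \cite{Opi67}.
By Theorem \ref{t-scheme}(iii), the convergent sequence $E(x^k,z')-E(x^k,z)$
tends to $E(z,z')$ along the first subsequence and to $-E(z',z)$ along the
second. Hence $E(z,z')+E(z',z)=0$, which gives $z=z'$.
\end{proof}

The converse uses nearly parallel lines, as does the proof of
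\cite[Th. 3.6(iv)]{Ceg23}.

\begin{lemma}\label{l-plane}
Consider any scheme. Let $\HH=\R^2$, $x=(1,0)$ and $\xi\in\R^m$.
\begin{enumerate}
\item[$\mathrm{(i)}$] For small $s>0$ there are lines $C_i$ through the origin
such that the realization with $T_i=(P_{C_i})_{\lambda_i}$ satisfies
\[
V(x)-x=\big(-s^2q(\xi)+O(s^4),\ s\,\ell(\xi)\big).
\]
\item[$\mathrm{(ii)}$] If $\ell(\xi)=0$ and $q(\xi)<0$, then there are
segments $C_i$ with exactly one common point $z$ such that $V(x)=x$, while $x$
and all the points $P_{C_i}(y_i(x))$ differ from $z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\eta_i:=\xi_i/\lambda_i+\sum_{j<i}L_{ij}\xi_j$, so that
$q(\xi)=\sum_iw_i\xi_i\eta_i$. For numbers $r_i$ to be chosen, let
$a_i:=(r_i,s\xi_i)$, define $y_i$ by (\ref{e-tab}), and put
$p_i:=y_i+a_i/\lambda_i$. Then
\begin{equation}
\langle a_i,p_i\rangle
=r_i\Big(1+\frac{r_i}{\lambda_i}+\sum_{j<i}L_{ij}r_j\Big)+s^2\xi_i\eta_i .
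\label{e-ap}
\end{equation}
If $P_{C_i}(y_i)=p_i$ for all $i$, then $a_i(x)=a_i$ for all $i$, and
$V(x)-x=\ell(a)$.

(i) By the implicit function theorem there are
$r_i=-s^2\xi_i\eta_i+O(s^4)$ for which all the numbers (\ref{e-ap}) vanish.
Take $C_i:=\R p_i$.

(ii) Put $\varepsilon:=-q(\xi)/\sum_iw_i>0$ and
$r_i:=-s^2(\xi_i\eta_i+\varepsilon)$. Then $\ell(a)=0$, and
$\langle a_i,p_i\rangle=-\varepsilon s^2+O(s^4)<0$ for small $s$. The points
$p_i$ do not all coincide, since otherwise
$\sum_iw_i\langle a_i,p_i\rangle=\langle\ell(a),p_1\rangle=0$. Fix two
distinct ones. Choose $z\ne x$ outside the line through them, and so close to
the origin that $\langle a_i,z-p_i\rangle>0$ for all $i$. Then $z\ne p_i$, and
the segments $C_i:=[z,p_i]$ satisfy $P_{C_i}(y_i)=p_i$ and
$\bigcap_iC_i=\{z\}$.
\end{proof}

\begin{remark}\rm
If the index exceeds $1$, then $q(\xi)<0$ for some $\xi$. Lemma
\ref{l-plane}(i) then provides lines through the origin with
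$\|V_\sigma(x)\|>\|x\|$ for every $\sigma>0$. Such a $V$ is not a
demicontraction, and $E(x,z)$ cannot be replaced by $\|x-z\|^2$ in Theorem
\ref{t-scheme}. This applies to Example \ref{ex-string}, where Theorem
\ref{t-conv} nevertheless gives convergence for every constant
$\sigma\in(0,4/7)$.
\end{remark}

\begin{theorem}\label{t-equiv}
Let $\dim\HH\ge2$. For any scheme the following conditions are equivalent:
\begin{enumerate}
\item[$\mathrm{(i)}$] the scheme is admissible;
\item[$\mathrm{(ii)}$] for every realization $V$ with a fixed point, every
sequence generated by $\mathrm{(\ref{e-iter})}$ under
$\mathrm{(\ref{e-sigma})}$ converges weakly to a fixed point of $V$;
\item[$\mathrm{(iii)}$] for every consistent projection realization $V$ there
is $\sigma>0$ such that all orbits of $V_\sigma$ are bounded.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem \ref{t-conv} gives (i)$\Rightarrow$(ii). The implication
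(ii)$\Rightarrow$(iii) is clear, as a common point of the sets is a fixed
point of $V$. If (i) fails, then $\ell(\xi)=0>q(\xi)$ for some $\xi$. Apply
Lemma \ref{l-plane}(i) in a two-dimensional subspace of $\HH$. We obtain a
linear consistent projection realization with a real eigenvalue greater than
$1$. Thus (iii) fails.
\end{proof}

\begin{corollary}\label{c-main}
Let $\dim\HH\ge2$. For any scheme the following conditions are equivalent:
\begin{enumerate}
\item[$\mathrm{(i)}$] $\Fix V=\bigcap_iC_i$ for every consistent projection
realization $V$;
\item[$\mathrm{(ii)}$] for every consistent projection realization, every
sequence generated by $\mathrm{(\ref{e-iter})}$ under
$\mathrm{(\ref{e-sigma})}$ converges weakly to a point of $\bigcap_iC_i$.
\end{enumerate}
\end{corollary}

\begin{proof}
If (i) holds, then the scheme is admissible by Lemma \ref{l-plane}(ii), and
Theorem \ref{t-conv} yields (ii). For the converse, start the iteration at a
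fixed point of $V$.
\end{proof}

Strictly admissible schemes satisfy these conditions. They also retain linear
convergence under the usual error bound.

\begin{theorem}\label{t-lin}
Let $V$ be a realization of a strictly admissible scheme with
$F:=\bigcap_i\Fix T_i\ne\emptyset$. Then $\Fix V=F$. Let $x^k$ be generated by
$\mathrm{(\ref{e-iter})}$ under $\mathrm{(\ref{e-sigma})}$, and let $x^*$ be
its weak limit. If there is $K>0$ with
$d(x^k,F)\le K\max_i\|T_i(x^k)-x^k\|$ for all $k$, then
\[
\|x^k-x^*\|\le M\,d(x^0,F)\exp\Big(-\frac{c}{K^2}\sum_{l<k}\sigma_l\Big).
\]
\end{theorem}

\begin{proof}
Let $z\in F$. Then $a(z)=0$. With $a=a(x)$, inequality (\ref{e-basic}) becomes
$\langle x-z,\ell(a)\rangle\le-q(a)$. If $x\in\Fix V$, then $\ell(a)=0$ and
$q(a)\le0$. Hence $a=0$ and $x\in F$. This proves $\Fix V=F$.

Strict admissibility gives $q(a)\ge c_1\|a\|^2-M_1\|\ell(a)\|^2$. Thus for
$\sigma\in(0,1)$
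\[
\|V_\sigma(x)-z\|^2\le\|x-z\|^2-2c_1\sigma\|a\|^2+(2M_1+1)\sigma\|V(x)-x\|^2 .
\]
Put $e(x):=\inf_{z\in F}\{\|x-z\|^2+M_2E(x,z)\}$. By Theorem \ref{t-scheme},
for sufficiently large $M_2$,
\[
e(x^{k+1})\le e(x^k)-2c_1\sigma_k\|a(x^k)\|^2,\qquad
d(x,F)^2\le e(x)\le M_3\,d(x,F)^2 .
\]
Further, $\|T_i(x)-x\|\le\|a_i\|+\lambda_i\|y_i-x\|\le M_4\|a\|$. The error
bound now gives $e(x^{k+1})\le\exp(-c_2\sigma_k/K^2)\,e(x^k)$. Finally,
(\ref{e-stab}) yields $\|x^*-z\|\le M_5\|x^k-z\|$ for all $z\in F$, so
$\|x^k-x^*\|\le(1+M_5)\,d(x^k,F)$.
\end{proof}

For compositions we can describe the whole region of convergence, including
its boundary.

\begin{corollary}\label{c-prod}
Let $\dim\HH\ge2$, $m\ge3$ and $\lambda_1,\dots,\lambda_m,\sigma>0$, where
$\lambda_j>2$ for some $j$. The iteration
\[
x^{k+1}=(1-\sigma)x^k+\sigma(P_{C_m})_{\lambda_m}\cdots(P_{C_1})_{\lambda_1}(x^k)
\]
converges weakly to a point of $\bigcap_iC_i$, for all closed convex sets
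$C_i$ with a common point and all $x^0\in\HH$, if and only if
$\mathrm{(\ref{e-prod})}$ holds and $\sigma<2/\lambda_j$.
\end{corollary}

\begin{proof}
Condition (\ref{e-prod}) is necessary by Example \ref{ex-prod} and Theorem
\ref{t-equiv}. For $C_j=\{0\}$ and $C_i=\HH$, $i\ne j$, the iteration is
$x^{k+1}=(1-\sigma\lambda_j)x^k$. Hence $\sigma<2/\lambda_j$ is necessary too.

Conversely, under (\ref{e-prod}) the scheme is admissible and
$\sigma^*=2/\lambda_j$. By Theorems \ref{t-conv} and \ref{t-lin}, it remains
to prove $\Fix V\subseteq\bigcap_iC_i$ when equality holds in (\ref{e-prod}).
Let $x\in\Fix V$, $z\in\bigcap_iC_i$, $a:=a(x)$ and
$p_i:=P_{C_i}(y_i)=y_i+a_i/\lambda_i$. The numbers
$\langle p_i-z,a_i\rangle$ are nonpositive, and their sum is $q(a)\ge0$. Hence
they all vanish, and $q(a)=0$. By Example \ref{ex-prod}, $a_i=b/\alpha_i$ for
some $b\in\HH$. Consequently $\langle p_i-z,b\rangle=0$ and
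$p_i=y_i+(a_i-b)/2$ for all $i$. Since $y_2=y_1+a_1$,
\[
0=2\langle p_2-p_1,b\rangle=(\alpha_1^{-1}+\alpha_2^{-1})\|b\|^2 .
\]
The coefficient is negative if $j>2$. It is positive if $j\le2$, because
$\sum_i\alpha_i^{-1}=0$ and $m\ge3$. Thus $b=0$ and $x\in\bigcap_iC_i$.
\end{proof}

For $m=2$, equality in (\ref{e-prod}) is the curve $\lambda\mu=\lambda+\mu$.
There $\Fix V$ can be larger than $C_1\cap C_2$, and $P_{C_1}$ maps it onto
this intersection \cite[Prop. 4.7]{Ceg23}. For general schemes we do not claim
that the bound $\sigma^*$ is the best possible.

We close with two examples which show that the restrictions in Definition
\ref{d-scheme} are needed. In both of them $\lambda>2$ and
$4<\lambda\mu<\lambda+\mu$, so a composition with the parameters
$\lambda,\mu$ is strictly admissible.

\begin{example}\rm\label{ex-rot}
\textit{A gradient step cannot be replaced by an arbitrary strict
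pseudocontraction.} On $\R^2=\mathbb{C}$ let $T$ and $U$ be the
multiplications by
\[
1+\tfrac\lambda2\big(e^{\mathrm{i}s/\sqrt\lambda}-1\big)\qquad\text{and}\qquad
1+\tfrac\mu2\big(e^{-\mathrm{i}s/\sqrt\mu}-1\big).
\]
As relaxations of rotations, they are $\lambda$-RFNE and $\mu$-RFNE,
respectively. The product of the two numbers has the real part
$1+\frac14(\sqrt{\lambda\mu}-2)s^2+O(s^4)$, which exceeds $1$ for small $s>0$.
Hence (\ref{e-iter}) with $V=UT$ and $x^0\ne0$ is unbounded whenever
$\sigma_k>0$ and $\sum_k\sigma_k=+\infty$.

The example also shows that \textit{the operation $T_\theta$ cannot be allowed
with $\theta>1$}. Consider
\[
V=\big((P_{C_4})_{2-\varepsilon}(P_{C_3})_{2-\varepsilon}\big)_{\mu/2}\,
\big((P_{C_2})_{2-\varepsilon}(P_{C_1})_{2-\varepsilon}\big)_{\lambda/2}.
\]
This is a composition of a $\mu$-RFNE and a $\lambda$-RFNE operator. By
Theorem \ref{t-lin}, $\Fix V=\bigcap_iC_i$ whenever the sets have a common
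point. On the other hand, a rotation is a product of two reflections. For
suitable lines and small $\varepsilon>0$, both eigenvalues of $V$ therefore
have real parts greater than $1$. Then $V_\sigma$ has unbounded orbits for
every $\sigma>0$.
\end{example}

\begin{example}\rm
\textit{An averaged factor cannot be replaced by a demicontraction with the
same constant.} Let $\sigma>0$ and $\kappa:=\sigma(\lambda-2)/4$. Since
$\lambda>2$ and $\lambda\mu>4$, there is $r$ with
\[
-\lambda\kappa/2-\lambda/4<r<-\kappa-1/\mu .
\]
In $\R^2$ put
\[
x_+:=(1,\kappa s),\quad a_+:=(rs^2,s),\quad b_+:=(-rs^2,-\lambda s/2),\quad
p_+:=x_++a_++b_+/\lambda .
\]
Let $x_-,a_-,b_-,p_-$ be the mirror images of these vectors in the first axis.
For small $s>0$,
\[
\langle x_+,a_+\rangle+\|a_+\|^2/\mu<0,\qquad\langle b_+,p_+\rangle<0,\qquad
\langle b_+,p_--p_+\rangle>0 .
\]
By the last two inequalities, the triangle $C$ with the vertices $0,p_+,p_-$
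satisfies $P_C(x_\pm+a_\pm)=p_\pm$. By the first one, there are Lipschitz
functions $\psi_\pm:\R^2\to[0,1]$ with $\psi_\pm(x_\pm)=1$ and with disjoint
compact supports on which $\langle x,a_\pm\rangle+\|a_\pm\|^2/\mu<0$. Define
\[
S(x):=x+\psi_+(x)a_++\psi_-(x)a_--(1-\psi_+(x)-\psi_-(x))\mu x .
\]
Then $S(0)=0$, and $\langle x,S(x)-x\rangle<0$ for $x\ne0$. By convexity,
$\langle x,S(x)-x\rangle+\|S(x)-x\|^2/\mu\le0$. Thus $S$ is a Lipschitz
$(1-2/\mu)$-demicontraction with $\Fix S=\{0\}\subseteq C$. For
$V:=(P_C)_\lambda S$ we have
\[
V_\sigma(x_\pm)=x_\pm+\sigma(a_\pm+b_\pm)=x_\mp ,
\]
so the iteration cycles. Hence for demicontractions the threshold
$\lambda\mu=4$ of \cite{Ceg23} cannot be passed in general, even when the
over-relaxed factor is a relaxed projection.
\end{example}

\section{Appendix}

\begin{proof}[Proof of Proposition \ref{p-test}]
For a single symbol, $\ell(\xi)=\xi$ and $q(\xi)=\xi^2/\lambda_i$. By
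(\ref{e-tab}), the forms of $V$ are obtained from those of its operands as
follows:
\[
\begin{array}{lll}
V=T_\theta: & \ell=\theta\ell_T, & q=\theta q_T;\\
V=\theta T+(1-\theta)U: & \ell=\theta\ell_T+(1-\theta)\ell_U, &
q=\theta q_T+(1-\theta)q_U;\\
V=UT: & \ell=\ell_T+\ell_U, & q=q_T+q_U+\ell_T\ell_U .
\end{array}
\]
The first line gives (i) and shows that this operation preserves strict
admissibility.

In the other two lines $T$ and $U$ have disjoint variables. Setting one group
of variables to zero shows that admissibility of $V$ implies that of $T$ and
$U$. So assume that $T$ and $U$ are admissible. Then
$\inf\{2q_T:\ell_T=s\}=(1-\alpha)s^2$ for every $s\in\R$, and similarly for
$U$. Consequently, the infimum of $2q$ under the constraints $\ell_T=s$,
$\ell_U=t$ equals
\[
\theta(1-\alpha)s^2+(1-\theta)(1-\beta)t^2\quad\text{in (ii)},\qquad
(s+t)^2-\alpha s^2-\beta t^2\quad\text{in (iii)}.
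\]
Let $\ell=0$ and $(s,t)\ne(0,0)$. Then $s$ and $t$ are both nonzero, so these
expressions equal $-\infty$ if one of the indices is infinite. Otherwise they
are positive multiples of $D$ and of $-(\alpha+\beta)$, respectively. This
proves both criteria for admissibility. It also shows that $V$ is strictly
admissible when $T,U$ are strictly admissible and the relevant inequality is
strict.

The descriptions of $\delta$ by (\ref{e-cc}) and (\ref{e-co}) now follow from
the definition of the index and homogeneity. Minimization over the line
$\ell=1$ gives the explicit formulas. Finally, if $\alpha,\beta\le0$, then
(\ref{e-cc}) and (\ref{e-co}) hold with the constant $0$, so $\delta\le0$.
\end{proof}

\end{document}
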